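# How Much Must Exact Strongly-Local Cut Improvement Explore? A Classification of Symmetric Cut Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut improvement finds a cluster near a seed set of volume $r$ by minimizing a cut objective with an $\ell_1$ penalty, controlled by a parameter $\varepsilon\in(0,1]$. Veldt, Gleich and Mahoney solve this problem exactly on graphs while exploring volume $O(r/\varepsilon)$. We determine how far this guarantee extends. Fix a symmetric, nonnegative integer cut penalty on hyperedges of a fixed size that charges for separating some single vertex, and allow repeated hyperedges. We prove that $O(r/\varepsilon)$ local probes suffice for exact minimization if and only if the penalty is submodular. Every other penalty falls into one of three explicit classes, whose randomized probe complexities are superlinear polynomial, quasi-polynomial, and exponential. For four-vertex hyperedges on which an even split costs $\rho>2$ times an uneven one, the complexity is $r^{\theta}/\varepsilon$ up to a power of $\log r$, where $\theta=1/\log_2\frac{\rho}{\rho-1}$. The lower bounds are unconditional. The upper bounds count probes, not running time.

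## 1 Introduction and Related Work

A strongly-local algorithm improves a seed set while reading only a small part of a large graph. Veldt, Gleich and Mahoney (2016) explain this behavior in two steps. Their Theorem 1 shows that the objective contains an implicit $\ell_1$ penalty, which keeps the solution small. Their Theorem 3 shows that 3StageFlow, the core of their SimpleLocal method, finds this solution after exploring volume $O(r/\varepsilon)$.

The first step uses no property of the cut function. However the boundary is priced, the optimal set has volume $O(r/\varepsilon)$. In this paper we ask whether the second step is equally general, and we find that it is not.

**Cut improvement.** The objective originates with Andersen and Lang (2008) and was localized by Orecchia and Zhu (2014), who also obtained linear exploration. Fountoulakis et al. (2023) survey these methods.

**General cut penalties.** In a hypergraph, each way of splitting a hyperedge may have its own price (Li and Milenkovic, 2017; Veldt, Benson and Kleinberg, 2022). The closest result to ours is Theorem 4.2 of Veldt, Benson and Kleinberg (2020). It extends linear exploration to submodular penalties that depend only on the sizes of the two sides. Fountoulakis, Li and Yang (2021) treat general submodular penalties for a related diffusion objective.

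**Beyond submodularity.** Some useful penalties are not submodular. Curvature penalties, which help to segment thin structures in images, are one example (El-Zehiry and Grady, 2010). Hedge cuts, in which a group of edges is paid for only once, are another. Global hedge cut has quasi-polynomial time complexity under the Exponential Time Hypothesis (Ghaffari et al., 2017; Jaffke et al., 2023).

Nondegenerate non-submodular $s$-$t$ cut problems are NP-hard (Cohen et al., 2006; Bengali and Veldt, 2024). This does not limit exploration, since one might still extract a region of volume $O(r/\varepsilon)$ and pass it to an integer programming solver. We know of no earlier result that rules this out.

**Summary of Contributions.** Let $w$ be a symmetric, nondegenerate integer penalty, as defined in Section 2. Consider three conditions on all sets $A,U$, each of which implies the next.

- **(C1)** $w(A\cap U)+w(A\cup U)\le w(A)+w(U)$, that is, $w$ is submodular.
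- **(C2)** If $w(U)=0$, then $w(A\cap U)\le w(A)$, strictly so when $w(A\cup U)>0$.
- **(C3)** If $w(U)=w(A)=0$, then $w(A\cap U)=0$.

Theorems 1 and 2 give the following bounds on the number of probes needed for exact minimization. Here $1<\theta_1\le\theta_2$ depend only on $w$.

| Class | Lower bound | Upper bound | Four-vertex example |
|---|---|---|---|
| (C1) | $\Omega(r/\varepsilon)$ | $O(r/\varepsilon)$ | all-or-nothing cut |
| (C2), not (C1) | $\Omega(r^{\theta_1}/\varepsilon)$ | $O(r^{\theta_2}/\varepsilon)$ | uneven splits cost 1, even splits cost 3 |
| (C3), not (C2) | $r^{\Omega(\log r/\log\log r)}$ | $(r/\varepsilon)^{O(\log r)}$ | hedge of two disjoint edges |
| not (C3) | $2^{\Omega(r/\varepsilon)}$ | $2^{O(r/\varepsilon)}$ | uneven splits cost 1, even splits cost 0 |

Thus the exploration bound of 3StageFlow is optimal on graphs up to a constant, and it extends to exactly the submodular penalties. The second row shows that a problem can be NP-hard and still need only polynomial exploration. Theorem 3 finds the exact exponent for a family in that row.

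## 2 Preliminaries and Notation

A *penalty* is a function $w:2^{[q]}\to\mathbb Z_{\ge0}$ with $w(\emptyset)=0$ and $w(A)=w([q]\setminus A)$. We always assume that it is *nondegenerate*, meaning that $w(\{i_0\})>0$ for some $i_0$. Otherwise every single vertex has cut zero. Let $M=\max w$. Sets of penalty zero are called *zero sets*. A set *splits* $B$ if it contains some but not all of $B$.

Hyperedges are ordered $q$-tuples of distinct vertices, and may be repeated. The degree $d_v\ge1$ counts the hyperedges at $v$, and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. The cut $\partial S$ is the sum, over all hyperedges, of $w$ applied to the set of positions that $S$ occupies. Graphs are the case $q=2$.

Given a seed set $R$ with $\operatorname{vol}(R)\le r$ and parameters $\alpha,\varepsilon\in(0,1]$, we minimize

$$F(S)=\partial S-\alpha\operatorname{vol}(S\cap R)+\alpha\varepsilon\operatorname{vol}(S\setminus R).\tag{1}$$

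Up to an additive constant, this is the objective of 3StageFlow. The associated *quotient*, defined when its denominator is positive, is

$$\frac{\partial S}{\operatorname{vol}(S\cap R)-\varepsilon\operatorname{vol}(S\setminus R)}.\tag{2}$$

Since $F(\emptyset)=0$, every minimizer of $F$ has $\operatorname{vol}(S\setminus R)\le r/\varepsilon$. Call two vertices adjacent if they share a hyperedge. Every connected component of a minimizer meets $R$, because deleting a seedless component lowers $F$.

An algorithm receives the parameters, the seeds and their degrees. A *probe* names a vertex $v$ that has already been seen and an index $i$. It returns the $i$th hyperedge at $v$ and the degrees of its vertices. To *expand* $v$ is to make all $d_v$ probes at $v$. The vertices that are seen but not expanded form the *frontier*. Computation is free.

Let $Q_w(r,\varepsilon)$ be the least number of probes with which a randomized algorithm finds a minimizer of (1) with probability at least $2/3$, on every instance and for every $\alpha$. Throughout, $r$ is sufficiently large in terms of $w$. Implied constants depend only on $w$, as does the small constant $c>0$.

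## 3 Lower Bounds on Exploration

In this section we build trees in which each of many leaves belongs to a nearly optimal set. A change hidden behind any one leaf then alters the answer.

### 3.1 Nodes and Blobs

We describe our constructions by tuples of *nodes*, where a node may fill several positions of a tuple. To obtain a hypergraph, replace each node by a *blob* of $2q$ vertices, and let position $i$ use the $i$th vertex of the blob. If the node occurs in $k$ tuples, add $Mk+1$ copies of every ordered $q$-tuple of distinct vertices of its blob. The blob then has volume $O(k+1)$.

No minimizer of $F$ splits a blob. Indeed, one side of a split blob has at least $q$ vertices, so some internal tuple has position $i_0$ alone on its side. The internal cost is therefore at least $Mk+1$. Removing a non-seed blob, or completing a seed blob, saves this cost. It adds at most $Mk$ on other hyperedges and does not raise the volume terms.

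We can *pad* a blob with further internal copies. A *ground* node is one padded to volume greater than $r/\varepsilon$, so no minimizer contains it. A *link* between two nodes is a tuple with one node in position $i_0$ and the other in all remaining positions. It costs $w(\{i_0\})$ when the two nodes are separated.

### 3.2 Trees of Splitters

A *splitter* consists of $s$ tuples on a set of nodes that includes a root, $n$ outputs, and possibly ground nodes. A set of nodes is *admissible* if it contains the root and no ground node. For integers $K\ge\Delta\ge1$ we require:

1. Every admissible set with no output has cut at least $K$.
2. For each output, some admissible set contains just that output and has cut $K-\Delta$.

The splitter is *tight* if every admissible set has cut at least $K-\Delta$. It is *symmetric* if its root-fixing automorphisms act transitively on the outputs.

Choose multiplicities $k_0=M,k_1,\dots,k_h$ with $\Delta k_j\ge Kk_{j-1}$. A tree of height $0$ is a *tail*: a path of $\ell$ links from its root, called a *leaf*, to a private ground node. A tree of height $j$ is a splitter with every tuple repeated $k_j$ times, together with a tree of height $j-1$ rooted at each output. Let $H$ be the tree of height $h$, and let $R$ be the blob of its root. There are $n^h$ leaves.

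In a tree of height $j$, the *canonical set* of a leaf is the union of the sets from property 2 along the route to that leaf. Its cut $V_j$ satisfies $V_0=w(\{i_0\})$ and, by induction,

$$V_j=(K-\Delta)k_j+V_{j-1}\le Kk_j.\tag{3}$$

Apart from the root, it has volume $O(s(k_0+\dots+k_j))$. Write $S_x$ for the canonical set of the leaf $x$ in $H$. We will always arrange that

$$Ksk_h\le cr\qquad\text{and}\qquad \varepsilon s(k_0+\dots+k_h)\le cr.\tag{4}$$

We can then pad $R$ to a volume in $[r/2,r]$, and we have $\varepsilon\operatorname{vol}(S_x\setminus R)\le r/4$.

Set $\alpha$ equal to the minimum quotient (2) in $H$. Comparison with $S_x$ gives $\alpha\le4Kk_h/r\le1$. Also $\alpha>0$. A set with zero cut and positive denominator would split no blob, contain $R$ and avoid the ground. By property 1 it would contain a leaf, and so it would cut a link.

For this $\alpha$ we have $\min F=0$. A set of minimum quotient is a minimizer of $F$ that contains $R$.

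Finally, choose $\ell=\Theta(r/(\varepsilon Kk_h))$ so that $\alpha\varepsilon$ times the unpadded volume of a tail, excluding its leaf, is at most $1/2$. By (4) we can take $\ell\ge1$.

The next lemma is a sensitivity argument of the kind used by Nisan (1991).

**Lemma 1.** *Suppose that every leaf lies in a ground-free set of nodes $S$ with $F(S)<1/2$. Then $Q_w(r,\varepsilon)=\Omega\big(n^h\,r/(\varepsilon Kk_h)\big)$.*

*Proof.* Let $g_x$ be the ground node at the end of the tail of $x$. Form $H_x$ from $H$ by removing the padding of $g_x$.

In $H_x$, add the whole tail to the given set containing $x$. The cut falls by at least $1$ and the volume term rises by at most $1/2$. So $\min F<0$ in $H_x$. Sets that avoid $g_x$ have the same value in both instances. Hence every minimizer in $H_x$ meets $g_x$, while no minimizer in $H$ does.

With the same random choices, an algorithm behaves identically on $H$ and $H_x$ until it sees $g_x$. If it never does, it errs on one of them. On input $H$ it therefore sees $g_x$ with probability at least $1/3$. To do so it must read all $\ell$ links of that tail. Summing over the leaves gives at least $n^h\ell/3$ probes in expectation. ∎

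### 3.3 Reaching Every Leaf

We verify the hypothesis of Lemma 1 in two ways.

**Lemma 2.** *Take a tight splitter and $k_j=M\lceil K/\Delta\rceil^j$. If $Ksk_h\le cr$ and $\varepsilon Ks(h+1)k_h^2\le cr$, then $Q_w(r,\varepsilon)=\Omega(n^h)$.*

*Proof.* Condition (4) holds. We claim that in a tree of height $j$, every ground-free set of nodes containing the root has cut at least $V_j$. This is clear for a tail. For $j\ge1$, a set with no output in the top splitter pays at least $Kk_j\ge V_j$. A set with an output pays at least $(K-\Delta)k_j+V_{j-1}$, by tightness and induction.

Applying the claim to a set of minimum quotient gives $V_h-\alpha\operatorname{vol}(R)\le0$. Therefore

$$F(S_x)\le\alpha\varepsilon\operatorname{vol}(S_x\setminus R)=O\big(\varepsilon Ks(h+1)k_h^2/r\big)<\tfrac12,$$

and Lemma 1 applies. ∎

**Lemma 3.** *Fix a symmetric splitter, depending only on $w$, with $1<b=K/\Delta<n$. Let $\theta=\ln n/\ln b$. Then*

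$$Q_w(r,\varepsilon)=\Omega\left(\frac r\varepsilon\Big(\frac r{1+\varepsilon\ln r}\Big)^{\theta-1}\right).$$

*Proof.* Let $h$ be the largest integer with $b^h\le c_1r/(1+\varepsilon\ln r)$, where $c_1$ is a small constant. Put $k_j=\lceil(1+1/h)\,b\,k_{j-1}\rceil$.

The quantity $k_j+1/(b-1)$ grows by a factor of at most $(1+1/h)b$ per level, so $k_h=\Theta(b^h)$. Also $k_0+\dots+k_j=O(k_j)$. Thus (4) holds. Since $h=O(\ln r)$, we have $\alpha\varepsilon=O(c_1/h)$.

Let $S$ be a minimizer containing $R$. Suppose that $S$ contains the root of a subtree of height $j\ge1$ but no output of its top splitter. Then $S$ pays at least $Kk_j$ in that subtree. Replace its part in the subtree by a canonical set. By (3), the new cut there is at most

$$(K-\Delta)k_j+Kk_{j-1}\le Kk_j-\frac{\Delta k_j}{h+1}.$$

The volume term rises by only $O(c_1k_j/h)$. For small $c_1$ this lowers $F$, a contradiction.

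So $S$ contains a leaf. By symmetry, every leaf lies in a minimizer. Lemma 1, with $n^h=b^{h\theta}$, gives the bound. ∎

### 3.4 Splitters from Violated Conditions

**Theorem 1.** *Let $w$ be a nondegenerate penalty and let $\varepsilon\in(0,1]$.*

- *(a) $Q_w(r,\varepsilon)=\Omega(r/\varepsilon)$.*
- *(b) If (C2) holds and (C1) fails, then $Q_w(r,\varepsilon)=\Omega(r^{\theta_1}/\varepsilon)$ for some $\theta_1>1$.*
- *(c) If (C3) holds and (C2) fails, then $Q_w(r,\varepsilon)\ge r^{\Omega(\log r/\log\log r)}$.*
- *(d) If (C3) fails, then $Q_w(r,\varepsilon)\ge2^{\Omega(r/\varepsilon)}$.*

*Proof.* **Part (a).** Apply Lemma 1 with $h=0$ and $K=s=1$. The only leaf is $R$.

**Parts (b) and (d).** Take $A,B$ with

$$Z:=w(A\cap B)+w(A\cup B)>D:=w(A)+w(B).$$

As in the usual hardness reductions (Cohen et al., 2006), we turn this violation into a reward for separating two nodes. Given nodes $(a,y,y',o)$, place them in the positions $A\cap B$, $A\setminus B$, $B\setminus A$ and $[q]\setminus(A\cup B)$, respectively. A *bundle* consists of this tuple and the three obtained by swapping $y$ with $y'$, swapping $a$ with $o$, or both.

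Suppose $a$ is in a set and $o$ is not. By the symmetry of $w$, the bundle costs $2D$ if $y$ and $y'$ are separated, and $2Z$ otherwise.

Take a root $a$, inner nodes $y_1,y_2,y_3$ and outputs $o_1,o_2,o_3$. For each $i$, place one bundle on $(a,y_j,y_k,o_i)$, where $\{i,j,k\}=\{1,2,3\}$. Two of the inner nodes always lie on the same side, so an admissible set with no output costs at least $2Z+4D$. The set $\{a,y_j,y_k,o_i\}$ costs $4D$. We have a symmetric splitter with

$$n=3,\qquad K=2Z+4D,\qquad\Delta=2Z.$$

In part (b), the zero sets are closed under intersection and complement, hence also under union. So $D>0$ and $1<K/\Delta<3$. Lemma 3 gives the claim for any $\theta_1$ strictly between $1$ and $\ln3/\ln(1+2D/Z)$.

In part (d), we can choose $A,B$ with $D=0$. The splitter is then tight and $K=\Delta$, so every $k_j$ equals $M$. Lemma 2 applies with $h=\Theta(r/\varepsilon)$.

**Part (c).** For every $g\ge1$ we build a tight splitter with $n=2^g$, $s\le2n$ and $K=O(g)$. For a zero set $U$ and a set $A$, let $[a,a';y,y']$ be the tuple that places these four nodes in the positions $A\cap U$, $U\setminus A$, $A\setminus U$ and $[q]\setminus(A\cup U)$. A set *leaves* a step $(a,a')$ of a path if it contains $a$ but not $a'$.

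*Case 1: some zero set $U$ and some $A$ have $w(A\cap U)>w(A)$.* Let $a_0$ be the root and let $a_n$ be a ground node. Use the tuples $[a_{i-1},a_i;o_i,a_n]$ for $1\le i\le n$, with outputs $o_i$.

An admissible set leaves some step $(a_{i-1},a_i)$. It pays $w(A)$ there if it contains $o_i$, and $w(A\cap U)$ if it does not. The set $\{a_0,\dots,a_{i-1},o_i\}$ pays nothing on any other tuple. The splitter is therefore tight, with $K=w(A\cap U)$ and $\Delta=K-w(A)$.

*Case 2: intersecting with a zero set never increases $w$.* Since (C2) fails, there are a zero set $U$ and a set $A$ with $w(A\cap U)=w(A)=:\mu$ and $w(A\cup U)>0$. The tuple $[a,a';y,y']$ has the following costs.

- It costs $0$ if neither pair is separated.
- It costs $\mu$ if the set leaves both $(a,a')$ and $(y,y')$.
- It costs at least $\mu$ if the set leaves $(a,a')$, by the hypothesis of this case.
- It costs at least $1$ if the set leaves $(y,y')$. Otherwise $A\cup U$ would be a union of two zero sets.

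Take a complete binary tree of depth $g$ at the root, and make its bottom nodes the outputs. For each $1\le j\le g$, add a separate path of $2^j$ steps from the root to a ground node. Match the steps $(a,a')$ of this path with the $2^j$ downward tree edges $(y,y')$ at level $j$. The tuples are $[a,a';y,y']$ for the matched pairs.

An admissible set leaves a step of every path, so it costs at least $g\mu$. If it has no output, it also leaves an edge on every route from the root to an output. An edge at level $j$ lies on a $2^{-j}$ fraction of these routes, and $\sum_{j=1}^g2^{-j}<1$. So the set leaves two edges at some level, and it costs at least $g\mu+1$.

Conversely, the route to one output leaves exactly one tree edge at each level. Add the prefix of each path up to the matched step. The resulting set costs $g\mu$. The splitter is therefore tight, with $K=g\mu+1$ and $\Delta=1$.

In either case take $g=\lfloor\frac14\log_2r\rfloor$, and take $h=\Theta(\log r/\log\log r)$ small enough that $Kk_h\le r^{1/4}$. Lemma 2 gives $Q_w(r,\varepsilon)=\Omega(2^{gh})$. ∎

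**Remark.** The minimum quotient in $H_x$ is smaller than in $H$, and it is attained only by sets that meet $g_x$. So Theorem 1 also holds for exact minimization of (2). The customary restriction $\varepsilon\ge\operatorname{vol}(R)/\operatorname{vol}(\bar R)$ can be met by adding an isolated ground blob. The instances for (b) and (d) have bounded treewidth, so they are easy to solve once they have been read.

## 4 Upper Bounds on Exploration

Without submodularity, no flow is available to tell us where to expand. In this section we instead expand the frontier vertex that is most likely to lie in the solution. The analysis reduces to an inequality on a single hyperedge.

### 4.1 An Inequality That Controls Exploration

Let $A$ be a random subset of $[q]$, with marginals $m_i=\Pr(i\in A)$. For $\theta>1$ and $p\in(0,1]$, put

$$z_i=\max(m_i,p)^{-1/\theta},\qquad U_t=\{i:z_i<t\},\qquad J=\int_0^\infty\mathbb E\big[w(A\cap U_t)-w(A)\big]\,dt.$$

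Thus $J$ measures the effect of discarding the unlikely elements of $A$. We say that $w$ has *exponent $\theta$ with slack $\sigma$* if $J\le\sigma\sum_im_iz_i$ for every distribution of $A$ and every $p$.

**Lemma 4.** *If $w$ has exponent $\theta>1$ with slack $\sigma\le\varepsilon/(4r)$, then*

$$Q_w(r,\varepsilon)\le6r+\frac{\theta}{\theta-1}\cdot\frac{(24r)^\theta}{\varepsilon}.$$

*Proof.* For $\alpha<1/r$, every minimizer has cut zero and the minimizers do not depend on $\alpha$. We may therefore assume $\alpha\ge1/(2r)$, so that $\sigma\le\alpha\varepsilon/2$.

In each instance, fix an inclusion-minimal minimizer $S^*$. Put $g(\emptyset)=0$, and put $g(D)=\max\{1,\varepsilon\operatorname{vol}(D)\}$ for $D\ne\emptyset$. We claim that every $D\subseteq S^*$ satisfies

$$\partial(S^*\setminus D)-\partial S^*+2\alpha\operatorname{vol}(D\cap R)\ge\alpha g(D).\tag{5}$$

For $D\ne\emptyset$, minimality shows that the left side exceeds $\alpha\varepsilon\operatorname{vol}(D\setminus R)+\alpha\operatorname{vol}(D\cap R)$. This is at least $\alpha\varepsilon\operatorname{vol}(D)$, and it is at least $\alpha$ if $D$ meets $R$. If $D$ misses $R$, the left side is a positive integer. This proves (5).

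*The unexplored part of the solution.* Fix a distribution on finitely many instances. Suppose that a set $X\supseteq R$ has been expanded, and condition on the answers so far. For each seen vertex let $m_v=\Pr(v\in S^*)$. Let $p\in(0,1]$ be at least every $m_v$ on the frontier, and define $z_v$ as above.

Put $P=p^{-1/\theta}$. For $0<t<P$, let $U_t$ consist of the seen vertices with $z_v<t$, and let $D_t=S^*\setminus U_t$. Frontier vertices have $z_v=P$, so $U_t\subseteq X$.

Apply (5) to $D_t$, take expectations, and integrate over $(0,P)$. The left side has three kinds of terms.

- Hyperedges that miss $X$ contribute at most $0$.
- Hyperedges that meet $X$ contribute at most $\sigma\sum_{v\text{ seen}}d_vm_vz_v$, by hypothesis. This is at most $\sigma\int_0^P\mathbb E\operatorname{vol}(D_t)\,dt\le\frac\alpha2\int_0^P\mathbb Eg(D_t)\,dt$.
- The seed term contributes $2\alpha\sum_{v\in R}d_vm_vz_v\le2\alpha r$.

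Hence $\int_0^P\mathbb Eg(D_t)\,dt\le4r$. Since $D_t\supseteq S^*\setminus X$, we obtain

$$\max\{\Pr(S^*\not\subseteq X),\ \varepsilon W\}\le4r\,p^{1/\theta},\qquad\text{where }W=\mathbb E\operatorname{vol}(S^*\setminus X).\tag{6}$$

*The strategy.* Stop when every frontier vertex has $m_v\le(24r)^{-\theta}$, and return the best subset of $X$. By (6), this fails with probability at most $1/6$.

Until then, expand a frontier vertex $v$ with the largest marginal. Taking $p=m_v$ in (6) gives $m_v\ge1/\Phi'(W)$, where

$$\Phi(W)=(24r)^\theta\int_0^W\max\{1,6\varepsilon x\}^{-\theta}\,dx\le\frac{\theta\,(24r)^\theta}{6(\theta-1)\varepsilon}.$$

Let $W'$ be the value of $W$ after this expansion. Then $\mathbb EW'=W-m_vd_v$. Since $\Phi$ is concave,

$$\mathbb E\Phi(W')\le\Phi(W)-\Phi'(W)\,m_vd_v\le\Phi(W)-d_v.$$

The expected number of probes is therefore at most $L=r+\sup\Phi$. Halting after $6L$ probes adds at most $1/6$ to the failure probability.

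*Removing the distribution.* Call a non-seed vertex heavy if its degree exceeds $r/\varepsilon$. Heavy vertices are never in $S^*$ and are never expanded. The argument above is unchanged if their degrees are reported only as "heavy" and vertices are named in order of appearance.

All runs and all minimizers stay within distance $6L+r/\varepsilon$ of $R$ along non-heavy vertices. Up to isomorphism there are finitely many such neighborhoods, so the game between algorithm and instance is finite. The minimax principle (Yao, 1977) now gives one randomized algorithm that succeeds with probability at least $2/3$ on every instance. ∎

### 4.2 Verifying the Inequality

**Theorem 2.** *Let $w$ be a nondegenerate penalty and let $\varepsilon\in(0,1]$.*

- *(a) Under (C1), $Q_w(r,\varepsilon)\le r+r/\varepsilon$.*
- *(b) Under (C2), $Q_w(r,\varepsilon)=O(r^{\theta_2}/\varepsilon)$ with $\theta_2=1+q^2(M+1)$.*
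- *(c) Under (C3), $Q_w(r,\varepsilon)\le(r/\varepsilon)^{O(\log r)}$.*
- *(d) In all cases, $Q_w(r,\varepsilon)\le2^{O(r/\varepsilon)}$.*

*Proof.* Parts (a) and (d) use standard arguments and are proved in the appendix.

Under (C3), the zero sets are closed under intersection and complement. They are therefore exactly the unions of *blocks* of some partition of $[q]$. For a block $B$, put $z_B=\min_{i\in B}z_i$. We first show that

$$\int_0^\infty\mathbf 1[U_t\text{ splits }B]\,\Pr(A\not\subseteq U_t)\,dt\le\frac q{\theta-1}\,z_B\Pr(A\text{ splits }B).\tag{7}$$

Every position outside $U_t$ has marginal at most $t^{-\theta}$, so $\Pr(A\not\subseteq U_t)\le qt^{-\theta}$. Let $i$ and $j$ have the largest and the smallest marginal in $B$. Then $U_t$ splits $B$ exactly when $z_i<t\le z_j$. So the integral is at most $q/(\theta-1)$ times

$$z_i^{1-\theta}-z_j^{1-\theta}\le z_i\,(z_i^{-\theta}-z_j^{-\theta})\le z_i(m_i-m_j)\le z_B\Pr(A\text{ splits }B).$$

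**Part (b).** For all $A$ and $U$,

$$w(A\cap U)-w(A)\le\sum_B\Big((M+1)\mathbf 1[U\text{ splits }B,\ A\not\subseteq U]-\tfrac1q\mathbf 1[U\cap B=\emptyset,\ A\text{ splits }B]\Big).$$

To check this, note that the negative terms total at most $1$.

- If $A\subseteq U$, both sides vanish.
- If $A\not\subseteq U$ and $U$ splits a block, the right side is at least $M$.
- If $U$ is a zero set, the left side is at most $0$ by (C2). If a negative term is present, then $A\cup U$ splits a block, and (C2) makes the left side at most $-1$.

Put $U=U_t$, take expectations, integrate, and use (7). This gives

$$J\le\sum_B\Big(\frac{q(M+1)}{\theta-1}-\frac1q\Big)z_B\Pr(A\text{ splits }B).$$

The right side vanishes at $\theta=\theta_2$, so Lemma 4 applies with slack $0$.

**Part (c).** For all $A$ and $U$,

$$\begin{aligned}w(A\cap U)-w(A)\le{}&M\sum_B\mathbf 1[U\text{ splits }B,\ A\not\subseteq U]\\&+\mathbf 1[w(A)>0]\big(M\,\mathbf 1[U\text{ splits }A]-\mathbf 1[A\cap U=\emptyset]\big).\end{aligned}$$

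If $w(A)>0$, the second line alone is an upper bound. If $w(A)=0$, then by (C3) the left side is positive only when $U$ splits a block and $A\not\subseteq U$.

Let $z^-$ and $z^+$ be the least and greatest values of $z_i$ on $A$. If $A$ splits $B$, then $w(A)>0$ and $z_B\le z^+$. For $\theta\ge1+2Mq^2$, integration and (7) give

$$J\le\mathbb E\Big[\mathbf 1[w(A)>0]\Big((M+\tfrac12)z^+-(M+1)z^-\Big)\Big].$$

The expression inside is positive only if $z^+>\xi z^-$, where $\xi=\frac{2M+2}{2M+1}$. Hence

$$J\le(M+1)\sum_{(i,j):\ z_j>\xi z_i}m_jz_j.$$

For each such pair we have $m_i>p$, and so

$$m_jz_j\le z_j^{1-\theta}\le\xi^{1-\theta}z_i^{1-\theta}=\xi^{1-\theta}m_iz_i.$$

Thus $w$ has exponent $\theta$ with slack $q(M+1)\xi^{1-\theta}$. This slack is at most $\varepsilon/(4r)$ for some $\theta=O(\log(r/\varepsilon))$. Lemma 4 completes the proof. ∎

## 5 An Exact Exponent

In this section we take $q=4$. Splits of sizes one and three cost $w_1>0$, and even splits cost $w_2$. Write $\rho=w_2/w_1$. The penalty is submodular exactly when $1\le\rho\le2$. For $\rho>2$, the methods of the last two sections give the same exponent.

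**Theorem 3.** *Let $\rho>2$ and $\theta=1/\log_2\frac\rho{\rho-1}$. For $\varepsilon\in(0,1]$,*

$$\Omega\left(\frac{r^\theta}{\varepsilon\,(1+\varepsilon\ln r)^{\theta-1}}\right)\le Q_w(r,\varepsilon)\le O\left(\frac{r^\theta}\varepsilon\right).$$

*In particular, $Q_w(r,\varepsilon)=\Theta(r^\theta/\varepsilon)$ when $\varepsilon\le1/\ln r$.*

For example, $\rho=3$ gives $\theta\approx1.71$.

*Proof.* The single tuple $(a,a,o_1,o_2)$ is a symmetric splitter with $n=2$, $K=w_2$ and $\Delta=w_2-w_1$. Lemma 3 gives the lower bound.

For the upper bound, by Lemma 4 it suffices to show that $J\le0$. Put $u=\rho-1$ and $\gamma=1/\theta\in(0,1)$, so that $2^\gamma u=\rho$. Order the positions so that $m_1\ge\dots\ge m_4$. Let $z(x)=\max(x,p)^{-\gamma}$ and $\psi(x)=xz(x)$. The function $\psi$ is nondecreasing.

Let $a_1\le\dots\le a_{|A|}$ be the values $z_i$ for $i\in A$, and put $a_j=0$ for $j>|A|$. As a set grows one element at a time, $w/w_1$ changes by $1,u,-u,-1$. Therefore

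$$J/w_1=\mathbb E[ua_3+a_4]-\mathbb E[a_1+ua_2].$$

Let $N=\Pr(|A|\ge3)$. We may assume that $N>0$. We show that $\rho\psi(N)$ lies between the two expectations.

*The second expectation is at least $\rho\psi(N)$.* If $m_2\le N$, then $\mathbb Ea_2\ge Nz_2\ge\psi(N)$ and $\mathbb Ea_1\ge\max(m_1,N)\,z_1\ge\psi(N)$, which suffices.

Now let $m_2>N$. We have $a_1+a_2\ge z_1\mathbf 1[1\in A]+z_2\mathbf 1[2\in A]$, so $\mathbb E[a_1+a_2]\ge2\psi(m_2)$. Together with $\mathbb Ea_2\ge Nz_2$, this gives

$$\mathbb E[a_1+ua_2]\ge\big(2m_2+(\rho-2)N\big)z(m_2).$$

The function $x\mapsto(2x+(\rho-2)N)z(x)$ equals $\rho\psi(N)$ at $x=N$. It remains to see that it is nondecreasing for $x\ge N$. This is clear where $x\le p$. Where $x>p$, its logarithmic derivative is at least $(2/\rho-\gamma)/x$. Finally, $2/\rho=2(1-2^{-\gamma})\ge\gamma$ by concavity on $[0,1]$.

*The first expectation is at most $\rho\psi(N)$.* It is clearly at most $\rho Np^{-\gamma}$, so it suffices to bound it by $\rho N^{1-\gamma}$. Put

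$$T=\Pr(\{1,2,3\}\subseteq A),\qquad x=N-T,\qquad y=\Pr(|A|=4).$$

Then $m_3\ge T$ and $m_3\ge m_4\ge x+y$. Hence

$$\mathbb E[ua_3+a_4]=uTz_3+(ux+y)z_4\le G(y):=\frac{uT}{\max(T,x+y)^\gamma}+\frac{ux+y}{(x+y)^\gamma},$$

where the last term is $0$ if $x+y=0$. We fix $T$ and $x$ and bound $G$ on $[0,N]$.

For $\lambda,\nu\ge0$, the derivative of $y\mapsto(\lambda+y)(\nu+y)^{-\gamma}$ has the sign of $\nu-\gamma\lambda+(1-\gamma)y$, which increases with $y$. On an interval, such a function is therefore largest at an endpoint.

If $x+y\ge T$, then $x+y\ge(N+y)/2$, and so

$$G(y)\le2^\gamma(uN+y)(N+y)^{-\gamma}.$$

The right side equals $\rho N^{1-\gamma}$ at both $y=0$ and $y=N$. Thus $G(y)\le\rho N^{1-\gamma}$.

If $x+y<T$, then $G(y)\le\max\{G(0),G(T-x)\}$. The previous case covers $G(T-x)$. By concavity,

$$G(0)=u(T^{1-\gamma}+x^{1-\gamma})\le2^\gamma uN^{1-\gamma}=\rho N^{1-\gamma}.\qquad∎$$

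## 6 Conclusions and Discussion

The $\ell_1$ term in cut improvement makes the solution small for every penalty. Among nondegenerate symmetric integer penalties, the solution can always be found with linear exploration only in the submodular case. Beyond that case, the behavior of the penalty on its zero sets decides whether the cost is polynomial, quasi-polynomial or exponential.

Several questions remain. We have found the exact polynomial exponent only for the family in Theorem 3. For fixed $\varepsilon$, our quasi-polynomial bounds differ by a factor of $\log\log r$ in the exponent. The algorithm of Lemma 4 comes from a minimax argument, and an efficient exploration rule with the same guarantee would be useful. Finally, our lower bounds concern exact minimization, and we have not determined the tradeoff between approximation and exploration.

## A Extra Proofs

**Proof of Theorem 2(a).** This is the saturation argument of Orecchia and Zhu and of 3StageFlow, written for base polytopes (see Fujishige, 2005).

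Begin by expanding $X=R$. Let $Y$ be the set of seen vertices, and let $\partial_X$ be the cut function of the hyperedges that meet $X$. It is submodular. Maximize $y(R)$ over $y\in\mathbb R^Y$ subject to:

- $y(Y)=0$, and $y(S)\le\partial_XS$ for all $S\subseteq Y$;
- $y_v\le\alpha d_v$ on $R$;
- $y_v=-\alpha\varepsilon d_v$ on $X\setminus R$;
- $-\alpha\varepsilon d_v\le y_v\le0$ on the frontier.

Initially $y=0$ is feasible. If the optimum has $y_v=-\alpha\varepsilon d_v$ at a frontier vertex, expand that vertex and repeat. The old vector, extended by zeros, remains feasible. The constraints imply $\alpha\varepsilon\operatorname{vol}(X\setminus R)\le y(R)\le\alpha r$, so at most $r+r/\varepsilon$ probes are made.

At termination, call $S$ *saturated* if $y(S)=\partial_XS$. By submodularity, saturated sets are closed under union and intersection. For each seed $u$ with $y_u<\alpha d_u$, take the smallest saturated set containing $u$. It contains no frontier vertex $v$, since otherwise we could raise $y_u$ and lower $y_v$ slightly.

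The union $S$ of these sets is saturated and lies in $X$. Hence $F(S)=\sum_{u\in R}(y_u-\alpha d_u)$. Every set $T$ has $\partial T\ge y(T\cap Y)$, and therefore

$$F(T)\ge\sum_{u\in T\cap R}(y_u-\alpha d_u)\ge F(S).\qquad∎$$

**Proof of Theorem 2(d).** Every non-seed vertex of a minimizer is reached from $R$ by a path of non-seed vertices whose degrees sum to at most $r/\varepsilon$. Expand $R$ and every vertex reachable in this way, and return the best subset of the expanded vertices.

There are at most $2^{r/\varepsilon}$ possible degree sequences $(d_1,\dots,d_k)$ for such a path. Each is realized by at most $rq\prod_i(qd_i)\le rq(2q)^{r/\varepsilon}$ paths. Each expansion costs at most $r/\varepsilon$ probes, so the total is $2^{O(r/\varepsilon)}$. ∎
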